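# The Price of the Oracle in Strategic Classification with Endogenous Improvements

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents improve in response to a classifier, its error depends on labels that nobody observes before deployment. Under a single-index outcome law and linear-decomposable costs, Shrivastava et al. (2026) learn a near-optimal linear classifier from $\widetilde O(d/\varepsilon^2)$ samples, given an oracle for that law. We determine the sample complexity without the oracle. If feasible improvements reduce the population density by a factor of at most $C$, it is $\widetilde\Theta(C^2d/\varepsilon^3)$. The lower bound holds even if the learner knows the feature distribution and the link function and may deploy nonlinear classifiers. The matching algorithm needs none of these advantages, never estimates the outcome law, and returns an error certificate that remains valid without overlap. In one dimension we also determine the complexity of individual populations up to absolute constants. For a Gaussian population whose agents can move $\Delta\ge1$ standard deviations, it is of order $\Delta^{-2}e^{3\Delta^2/4}\varepsilon^{-3}\log(1/\varepsilon)$ as $\varepsilon\to0$.

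## 1 Introduction

In strategic classification (Hardt et al., 2016), agents pay to change their features in order to be accepted. Shrivastava et al. (2026) let these changes affect the outcome: an agent who moves to $z$ receives a positive label with probability $\eta(z)=g(w^{\star\top}z)$. A higher acceptance bar can then make the accepted agents more qualified.

Their learnability result assumes an oracle for $\eta$ and gives excess error $\widetilde O(\sqrt{d/n})$ (their Corollary 4.4). They then replace the oracle by an estimate from pre-deployment data and bound the error by an empirical hinge loss plus terms of order $n^{-1/2}$ (Theorems 5.3 and F.6). They conclude that estimation preserves the oracle rate (Remark F.7). That analysis needs a known smooth link, bounded features and weights, and a strongly convex estimation problem. We ask how much survives under their two modeling assumptions alone.

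Some overlap is needed, since the data must contain people who resemble the improved agents. Overlap does not restore the oracle rate, however. Agents who move all land on one hyperplane, and few training labels lie near it. With overlap constant $C$ (Definition 2.2), the sample sizes for excess error $\varepsilon$ are as follows.

| Setting | Samples | Result |
|---|---|---|
| $\eta$ known | $\widetilde O(d/\varepsilon^2)$ | Shrivastava et al. |
| Distribution and $g$ known, $w^\star$ unknown | $\Omega(C^2d/\varepsilon^3)$ | Theorem 4.1 |
| Distribution, $g$, $w^\star$ and $C$ all unknown | $\widetilde O(C^2d/\varepsilon^3)$ | Corollary 5.2 |
| One Gaussian feature, $g$ unknown, $\varepsilon\to0$ | $\Theta\big(\Delta^{-2}e^{3\Delta^2/4}\varepsilon^{-3}\log\frac1\varepsilon\big)$ | Corollary 6.2 |

Removing the oracle thus multiplies the sample bound by $C^2/\varepsilon$, up to logarithms. In the worst case, knowing the link saves at most a logarithmic factor.

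**Paper Organization.** Section 2 states the model, and Section 3 introduces a rounded version of the error. Section 4 gives the lower bound and Section 5 the matching algorithm. Section 6 treats individual one-dimensional populations. Full proofs are in the appendices.

### 1.1 Related work

Miller et al. (2020) show that incentivizing improvement requires causal knowledge. Haghtalab et al. (2020) learn incentive-aware thresholds at rate $n^{-1/2}$ when the quality function is known, and leave the unknown case as a direction for future work. Ahmadi et al. (2022) study agents who can both game and improve. Attias et al. (2025), Sharma and Sun (2025), and Ashkezari and Ben-David (2026) study learning with improvement sets and a target concept. Vo et al. (2026) evaluate policies when the agents' response model is unknown. In our setting responses are known, and the unknown is their effect on the label probability.

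The closest statistical problem is policy learning with continuous treatments (Kallus and Zhou, 2018). Ai et al. (2024) obtain regret of order $\sqrt{\mathrm{VC}/(nh)}+h^r$ for an $r$-smooth response, a cube-root rate when $r=1$. They require a propensity that is bounded below and is known or well estimated. We assume no quantitative smoothness, estimate no propensity, and prove a lower bound matching in dimension, accuracy and overlap together. Mou et al. (2022) estimate functionals of an outcome that is monotone in a *known* scalar feature, and Khan et al. (2023) use monotonicity for partial identification.

Several of our tools are borrowed. Weights that minimize worst-case imbalance come from Kallus (2018) and Hirshberg and Wager (2021). Minimizing an upper confidence bound follows Swaminathan and Joachims (2015). One-sided rounding, and hiding a bump in a flat objective, are familiar from posted pricing (Kleinberg and Leighton, 2003).

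## 2 Settings

Features lie in $\mathbb R^d$, and every point is a feasible report. The learner sees $n$ independent pairs $(x_i,y_i)$ with $x_i\sim\mathcal D$ and $y_i\mid x_i\sim\mathrm{Bernoulli}(\eta(x_i))$. We use the two assumptions of Shrivastava et al. (2026).

**Assumption 1 (Single index).** We have $\eta(x)=g(w^{\star\top}x)$, where $w^\star\in\mathbb R^d_{\ge0}\setminus\{0\}$, the link $g:\mathbb R\to[0,1]$ is continuous and non-decreasing, and $b^\star=\inf\{t:g(t)\ge1/2\}$ is finite.

**Assumption 2 (Costs).** Acceptance is worth $\beta>0$. Moving from $x$ to $z$ costs $c(x,z)=\sum_j\alpha_j(z_j-x_j)_+$, where each $\alpha_j>0$.

These parameters are known, so we rescale the features to make $\alpha_j=\beta=1$.

**Definition 2.1 (Improvement error).** A classifier $f:\mathbb R^d\to\{0,1\}$ is *admissible* if it comes with a measurable best response $x^f\in\arg\max_z\{f(z)-c(x,z)\}$ under which rejected agents do not move. Its error is
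$$\mathrm{err}_{\rm Imp}(f)=\mathbb E\big[\eta(x)\mathbf 1\{f(x^f)=0\}+(1-\eta(x^f))\mathbf 1\{f(x^f)=1\}\big].$$

Let $\mathcal F$ be the class of classifiers $f_{w,b}(z)=\mathbf 1\{w^\top z\ge b\}$ with $w\ge0$ and $w\ne0$. The *excess error* of $f$ is $\mathrm{err}_{\rm Imp}(f)-\inf_{\mathcal F}\mathrm{err}_{\rm Imp}$. The non-strategic Bayes classifier is $f^\star=f_{w^\star,b^\star}$.

**Definition 2.2 (Overlap).** Let $C\ge1$. The distribution $\mathcal D$ has *$(C,\zeta)$-overlap* if
$$\mathcal D(A)\le C\,\mathcal D(A+te_j)+\zeta$$
for all Borel sets $A$, all $j\in[d]$ and all $t\in[0,1]$. When $\zeta=0$ we say *$C$-overlap*.

A density with $p(x)\le Cp(x+te_j)$ has $C$-overlap, and the condition is preserved by mixtures. Hence any distribution perturbed by independent Laplace noise of scale $s$ has $e^{1/s}$-overlap. Likewise, perturbation by $N(0,s^2I)$ gives $(C,\zeta)$-overlap with
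$$\ln C=\frac1{2s^2}+\frac{\sqrt{2\ln(1/\zeta)}}{s}.\tag{1}$$
Indeed, the Gaussian density ratio exceeds this $C$ only when the $j$th noise coordinate exceeds $s\sqrt{2\ln(1/\zeta)}$.

## 3 Preliminaries

For $f=f_{w,b}$, let $j_f$ be the smallest index maximizing $w_j$, and define the *gap*
$$m_f(x)=(b-w^\top x)/w_{j_f}.$$
By Lemma 3.1 of Shrivastava et al. (2026), the best response is $x^f=x+m_f(x)e_{j_f}$ if $0<m_f(x)\le1$, and $x^f=x$ otherwise. The acceptance indicator is therefore $a_f(x)=\mathbf 1\{m_f(x)\le1\}$.

We credit each agent with slightly less movement than it makes. For $h>0$, put
$$z_{f,h}(x)=\begin{cases}x+h\lfloor m_f(x)/h\rfloor e_{j_f}&\text{if }0<m_f(x)\le1,\\ x&\text{otherwise.}\end{cases}$$
This spreads the movers over a slab of width $h$. Define a rounded loss, its mean, and a signed measure by
$$\ell_{f,h}(x)=a_f(x)+(1-2a_f(x))\,\eta(z_{f,h}(x)),\qquad \mathrm{err}_h(f)=\mathbb E\,\ell_{f,h}(x),$$
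$$\nu_{f,h}(A)=\mathbb E\big[(1-2a_f(x))\,\mathbf 1_A(z_{f,h}(x))\big].$$
Write $\|\nu\|=\sup_A|\nu(A)|$, and write $\omega\mathcal D$ for the measure with density $\omega$ relative to $\mathcal D$. Let $f^{+h}$ be the classifier parallel to $f$ with gap $m_f+h$.

**Lemma 3.1 (Rounding).** *Let $f\in\mathcal F$. For every $h>0$, $\mathrm{err}_{\rm Imp}(f)\le\mathrm{err}_h(f)$. If $1/h$ is an integer, the following also hold.*

1. *$\mathrm{err}_h(f^{+h})\le\mathrm{err}_{\rm Imp}(f)+\mathcal D(1-h<m_f\le1)$.*
2. *Under $(C,\zeta)$-overlap, $\mathcal D(1-h<m_f\le1)\le Ch+\zeta$.*
3. *Under $(C,\zeta)$-overlap, some function $\omega$ satisfies $\|\nu_{f,h}-\omega\mathcal D\|\le\zeta/h$, $\|\omega\|_\infty\le2C/h$ and $\mathbb E\omega^2\le2C/h$.*

Overlap enters twice. Part 2 calls for $h\approx\varepsilon/C$, and part 3 then gives importance weights with second moment $C^2/\varepsilon$. The next section shows that neither factor of $C$ can be avoided.

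## 4 A Lower Bound without Oracle Access

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. For all $d\ge3$, $C\ge12$ and $0<\varepsilon\le2^{-15}$, there are a distribution $\mathcal D$ with $C$-overlap and a smooth, $3C$-Lipschitz link $g$ satisfying Assumption 1 such that the following holds.*

*Consider any randomized learner that knows $\mathcal D$ and $g$, receives*
$$n\le c_0\,\frac{C^2d}{\varepsilon^3}$$
*samples, and outputs an admissible classifier. For some $w^\star\ge0$ with $\|w^\star\|_\infty=1$, its excess error exceeds $\varepsilon$ with probability at least $1/7$.*

*Proof overview.* The population has $d-2$ groups, each containing *edge agents* and *improvers*. Edge agents are packed with density of order $C$ at the limit of what they can afford. Raising the group's bar by order $\varepsilon/C$ loses enough of them to cost order $\varepsilon$.

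Improvers sit just below a rise of height $\Theta(\varepsilon)$ in the link. One coordinate of $w^\star$ determines whether the rise is close enough to justify raising the bar. The two possibilities differ only on an interval of width $O(\varepsilon/C)$, where the density is $O(1/C)$. A sample from the group therefore carries $O(\varepsilon^3/C^2)$ information.

A nonlinear classifier might try to raise the bar for improvers alone. We prevent this by giving improvers a larger value of an auxiliary feature. Lowering a feature is free, so they can claim any bar offered to the edge agents. The full proof is in Appendix B. ∎

**Remark 4.2.** Letting $C$ grow shows that Assumptions 1 and 2 alone give no sample bound, even for $d=3$. This is consistent with Theorem F.6 of Shrivastava et al., whose constants depend on the feature radius, link derivatives and strong convexity. Theorem 4.1 rules out an $n^{-1/2}$ excess-error bound whose constant depends only on dimension and overlap.

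## 5 Oracle-free Learning without Estimating $\eta$

A plug-in analysis based on $\sup_z|\widehat\eta(z)-\eta(z)|$ cannot cover all links. A steep rise can be displaced so slightly that the data barely change, while $\eta$ changes by a constant. We instead reweight the observed labels.

Let $\mathcal H$ consist of the closed halfspaces, $\emptyset$ and $\mathbb R^d$. Every superlevel set of $\eta$ belongs to $\mathcal H$. Weights that reproduce a measure on $\mathcal H$ therefore reproduce its integral of $\eta$, whatever $g$ and $w^\star$ are. Set
$$\mathcal G_n=\{2,1,\tfrac12,\dots,\tfrac1n\},\qquad N_0=(4n)^{2d+1},\qquad\Lambda=\ln(20N_0/\delta).$$

**Algorithm 1: Round-and-Balance**

*Input:* the sample and a confidence level $\delta\in(0,1)$.

1. For each $(f,h)\in\mathcal F\times\mathcal G_n$, form
$$\widehat\nu_{f,h}(A)=\frac1n\sum_i(1-2a_f(x_i))\mathbf 1_A(z_{f,h}(x_i)).$$
2. Let $\gamma^{f,h}$ be the least-norm minimizer in
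$$\rho_{f,h}=\min_{\gamma\in\mathbb R^n}\Big\{\sup_{H\in\mathcal H}\Big|\sum_i\gamma_i\mathbf 1_H(x_i)-\widehat\nu_{f,h}(H)\Big|+\sqrt\Lambda\,\|\gamma\|_2\Big\}.$$
3. Compute
$$U(f,h)=\frac1n\sum_ia_f(x_i)+\sum_i\gamma_i^{f,h}y_i+\rho_{f,h}+8\sqrt{\Lambda/n}.$$
4. Minimize $U$. Return the minimizing classifier $\widehat f$ and the minimum value $\widehat U$.

The function $U$ takes at most $N_0$ values (Lemma C.1), so the minimum exists.

**Theorem 5.1.** *Let $\mathcal D$ be arbitrary, and let Assumptions 1 and 2 hold. Fix $f\in\mathcal F$, $h\in\mathcal G_n$ and a bounded measurable function $\omega$. With probability at least $1-\delta$,*
$$\mathrm{err}_{\rm Imp}(\widehat f)\le\widehat U\le\mathrm{err}_h(f)+2\|\nu_{f,h}-\omega\mathcal D\|+40\left(\sqrt{\frac{(1+\mathbb E\omega^2)\Lambda}{n}}+\frac{\|\omega\|_\infty\Lambda}{n}\right).$$

*Proof overview.* The weights do not depend on the labels, so $\rho_{f,h}$ bounds both the bias and the label noise. This gives the first inequality. For the second, $\gamma_i=\omega(x_i)/n$ is a candidate in step 2, although the algorithm never sees $\omega$. The full proof is in Appendix C. ∎

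**Corollary 5.2.** *Under Assumptions 1 and 2, each of the following holds with probability at least $1-\delta$.*

*(a) Let $\varepsilon\in(0,1/2)$, and let $\mathcal D$ have $(C,\zeta)$-overlap with $\zeta\le\varepsilon^2/(60C)$. For an absolute constant $c_1$, the excess error of $\widehat f$ is at most $\varepsilon$ whenever*
$$n\ge c_1\frac{C^2}{\varepsilon^3}\Big(d\ln\frac{dC}{\varepsilon}+\ln\frac1\delta\Big).$$

*(b) For every $\mathcal D$,*
$$\mathrm{err}_{\rm Imp}(\widehat f)\le\mathbb E\min\{\eta,1-\eta\}+100\sqrt{\Lambda/n}\le\mathrm{err}_{\rm Imp}(f^\star)+100\sqrt{\Lambda/n}.$$

**Remark 5.3.** Part (a) matches Theorem 4.1 up to one logarithm. Taking $\zeta=\varepsilon^3$ in (1) gives $\widetilde O(d)\,\varepsilon^{-3-o(1)}$ samples for every population smoothed by Gaussian noise of fixed variance.

Shrivastava et al. recommend the strategic-optimal classifier when $\eta$ is hard to learn, because it is never worse than $f^\star$ (their Theorem 7.1). By part (b), Algorithm 1 has the same protection up to sampling error. The learner need not decide beforehand whether overlap holds.

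## 6 Individual Populations

The population in Theorem 4.1 depends on $\varepsilon$. We now show that the cubic rate also holds for fixed, familiar populations when the link is unknown.

Let $d=1$, and let $\mathcal D$ have a continuous positive density $p$. Define
$$\mu(\theta)=\mathcal D([\theta-1,\theta]),\qquad K(p)=\sup_\theta\frac{p(\theta-1)\,\mu(\theta)^2}{p(\theta)}.$$
At threshold $\theta$, the quantity $p(\theta-1)$ is the density of agents about to give up, $\mu(\theta)$ is the mass that moves, and $p(\theta)$ is the density of data where they land.

Let $n_p(\varepsilon)$ be the least sample size with which a learner that knows $p$ can output a threshold of excess error at most $\varepsilon$, with probability at least $7/8$, for every $\eta$ satisfying Assumption 1.

**Theorem 6.1.** *There are absolute constants $c_2,c_3>0$ such that every continuous positive density satisfies*
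$$\liminf_{\varepsilon\to0}\frac{\varepsilon^3n_p(\varepsilon)}{\ln(1/\varepsilon)}\ge c_2K(p).$$
*If $p$ is Gaussian or $\ln p$ is Lipschitz, the corresponding $\limsup$ is at most $c_3K(p)$. Algorithm 1 attains this without knowing $p$.*

Thus the logarithm in the sample bound of Algorithm 1 is necessary in one dimension. Also, $C$-overlap gives $K(p)\le C$, so these populations exhibit at most one of the two factors of $C$ in Theorem 4.1.

**Corollary 6.2.** *Suppose $p$ is Gaussian and agents can afford to move $\Delta\ge1$ standard deviations. For all sufficiently small $\varepsilon$, depending on $\Delta$,*
$$n_p(\varepsilon)=\Theta\!\left(\frac{e^{3\Delta^2/4}}{\Delta^2}\cdot\frac{\ln(1/\varepsilon)}{\varepsilon^3}\right),$$
*with absolute implied constants.*

The oracle bound does not depend on $\Delta$ at all. Both proofs are in Appendix D.

## 7 Conclusion

The single-index model supports learning from pre-deployment data with no knowledge of the link, no norm bounds and no identification of $w^\star$. Under overlap, the sample complexity is $\widetilde\Theta(C^2d/\varepsilon^3)$ for $d\ge3$ and $C\ge12$, so the oracle rate is unattainable. These results are statistical: we do not claim that Algorithm 1 runs in time polynomial in $d$. The logarithmic gap in high dimension and the extension to other costs remain open.

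# Supplementary Materials

## A Proofs from Section 3

*Proof of Lemma 3.1.* Rounding leaves acceptance unchanged and can only shorten a move. Since $\eta$ is coordinate-wise non-decreasing, $\mathrm{err}_{\rm Imp}(f)\le\mathrm{err}_h(f)$. Now let $h=1/k$ and $j=j_f$.

*Part 1.* An agent with $m_f>1$ is rejected by both $f$ and $f^{+h}$. An agent with $m_f\le1-h$ is accepted by both. Its rounded move under $f^{+h}$ is at least $(m_f)_+$, because $h\lfloor m_f/h+1\rfloor\ge m_f$. So the loss can increase only on $S=\{1-h<m_f\le1\}$, and there by at most $1$.

*Part 2.* The sets $S+ihe_j$ for $0\le i<k$ are disjoint. Summing the overlap inequality over them gives $k\mathcal D(S)\le C+k\zeta$.

*Part 3.* For $0\le i\le k$, let $S_i$ be the set of agents whose rounded move is $ih$. For $i\ge1$, let $\nu_i$ be the restriction of $\mathcal D$ to $S_i$, translated by $ihe_j$. Then
$$\nu_{f,h}=(1-2a_f)\mathbf 1_{S_0}\mathcal D-\sum_{i=1}^k\nu_i,\qquad \nu_i(A)\le\mathcal D(A-ihe_j)\le C\mathcal D(A)+\zeta.$$
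By the Hahn decomposition, $(\nu_i-C\mathcal D)_+$ has mass at most $\zeta$. The rest of $\nu_i$ equals $\omega_i\mathcal D$ with $0\le\omega_i\le C$.

Take $\omega=(1-2a_f)\mathbf 1_{S_0}-\sum_i\omega_i$. Then $\|\nu_{f,h}-\omega\mathcal D\|\le k\zeta$ and $|\omega|\le1+Ck\le2Ck$. Finally, $\mathbb E|\omega|\le\sum_{i\ge0}\mathcal D(S_i)=1$, so $\mathbb E\omega^2\le2Ck$. ∎

## B Proofs from Section 4

We prove Theorem 4.1. Set
$$r=d-2,\quad\kappa=\frac C6,\quad\lambda=2\varepsilon,\quad u=\frac{8\lambda}{\kappa},\quad q=\frac{32\lambda}{1-1/\kappa},\quad T=\ln(128\kappa).$$
Then $\kappa\ge2$, $q\le64\lambda\le1/8$ and $18u\le1/\kappa$. A final parameter $M>T$ will be taken large. In this appendix, $o(1)$ refers to $M\to\infty$ with the other parameters fixed, uniformly over classifiers and hypotheses.

### B.1 Construction

**Population.** Define two probability densities, each zero outside the stated ranges:
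$$p_0(t)=\begin{cases}\kappa/2&0\le t\le1/\kappa,\\ \frac12e^{-(t-1/\kappa)}&t>1/\kappa,\end{cases}\qquad p_1(t)=\begin{cases}2(1-1/\kappa)&\frac12\le t\le1,\\ \frac1\kappa e^{-(t-1)}&t>1.\end{cases}$$
Independently draw a uniform group $I\in[r]$, a uniform type $s\in\{0,1\}$, and a vector $N=(N_0',\dots,N_r')$ of independent exponentials with mean $128d$. Given these, draw $t\sim p_s$. The feature vector is
$$x=(t,\xi),\qquad\xi=M(se_0+e_I)+N\in\mathbb R^{r+1}.$$
Type $0$ agents are the edge agents, and type $1$ agents are the improvers.

For $v\in[0,1]$ we have $p_0(t)\le e\kappa\,p_0(t+v)$ and $p_1(t)\le2e\kappa\,p_1(t+v)$. The corresponding ratio for a noise coordinate is at most $e$. Each mixture component therefore has $C$-overlap, and so does $\mathcal D$.

**Outcome laws.** Choose a smooth non-decreasing link with
$$g=\tfrac14\text{ on }(-\infty,-1],\qquad g=\tfrac34\text{ on }[0,T+1+17u],\qquad g=\tfrac34+q\text{ on }[T+1+18u,\infty).$$
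Its slope can be kept below $2q/u\le16\kappa\le3C$. For $\sigma\in\{0,1\}^r$, let
$$w^\sigma=\Big(1,\frac TM,\frac{8u\sigma_1}M,\dots,\frac{8u\sigma_r}M\Big),\qquad\eta_\sigma(x)=g(w^{\sigma\top}x).$$

Let $G$ be the event $T\|N\|_1/M\le u$, which has probability $1-o(1)$. On $G$, an agent's index $w^{\sigma\top}x$ equals $t+Ts+8u\sigma_I$ plus a term in $[0,u]$. Since $\|w^\sigma\|_\infty=1$, a move raises the index by at most its cost.

Put $\vartheta_1=1+8u$ and $\vartheta_0=1+16u$. On $G$,
$$t+c(x,z)\le\vartheta_{\sigma_I}+(1-s)T\quad\Longrightarrow\quad\eta_\sigma(z)\le\tfrac34,\tag{2}$$
$$t'\ge\vartheta_{\sigma_I}+2u+(1-s)T\quad\Longrightarrow\quad\eta_\sigma(t',\xi)=\tfrac34+q.\tag{3}$$
On the support of $\mathcal D$ we always have $3/4\le\eta_\sigma\le3/4+q$.

Subtract the constant $\mathbb E[1-\eta_\sigma(x)]$ from the error. What remains is a rejection cost minus an improvement gain:
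$$\mathcal E_\sigma(f)=\mathbb E\big[(2\eta_\sigma(x)-1)\mathbf 1\{f(x^f)=0\}\big]-\mathbb E\big[\eta_\sigma(x^f)-\eta_\sigma(x)\big].$$

### B.2 Error estimates

**Lemma B.1.** *$\inf_{\mathcal F}\mathcal E_\sigma\le-\frac{5\lambda}{r}\sum_i\sigma_i+o(1)$.*

*Proof.* Take $b=1+11u$ and
$$w=\big(1,\,0,\,11u(1-\sigma_1)/M,\dots,11u(1-\sigma_r)/M\big).$$
Agents move along the first coordinate. On $G$, the gap is $1+11u\sigma_I-t$ minus a term in $[0,u]$. No agent's qualification decreases, and groups with $\sigma_i=0$ have no rejections.

Condition on a group with $\sigma_i=1$. On $G$, only edge agents with $t<11u$ can be rejected, and each costs $1/2$. The rejection cost is at most $\frac12\cdot\frac\kappa2\cdot11u\cdot\frac12+o(1)=11\lambda+o(1)$.

On $G$, improvers with $t\le1$ move to at least $1+10u$. By (2) and (3), each gains $q$. Their total gain is $\frac12(1-1/\kappa)q-o(1)=16\lambda-o(1)$. Averaging over groups proves the lemma. ∎

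For an arbitrary admissible $f$, define
$$\tau(\xi)=\inf\{t':f(t',\xi')=1\text{ for some }\xi'\le\xi\}\in[-\infty,\infty].$$
This function is coordinate-wise non-increasing, hence Lebesgue measurable. Let
$$\theta_i=\tau(Me_0+Me_i+N),\qquad\pi_i(f)=\mathbb P_N(\vartheta_1<\theta_i\le\vartheta_0).$$
For a given $f$, the number $\pi_i(f)$ does not depend on $\sigma$.

**Lemma B.2.** *Every admissible $f$ satisfies*
$$\mathcal E_\sigma(f)\ge\frac{8\lambda}r\sum_i(1-2\sigma_i)\pi_i(f)-\frac{3\lambda}8-o(1).$$

*Proof.* Let $\mathbf e$ be the all-ones vector. An accepted agent $x=(t,\xi)$ satisfies
$$\tau(\xi+\mathbf e)\le t+1,\qquad t+c(x,x^f)\le\max\{t,\tau(\xi)\}.\tag{4}$$
The first inequality holds because the agent pays at most $1$. The second holds because any accepted point $(t',\xi')$ with $\xi'\le\xi$ is available at cost $(t'-t)_+$. Now condition on $I=i$.

*Rejections.* Let $\theta_i'=\tau(Me_0+Me_i+N+\mathbf e)$. By (4) and the monotonicity of $\tau$, every edge agent with $t<\theta_i'-1$ is rejected. Each rejection costs at least $1/2$. Since $\kappa u/8=\lambda$ and $16u\le1/\kappa$, the rejection cost is at least
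$$8\lambda\big[\mathbb P(\theta_i'>\vartheta_1)+\mathbb P(\theta_i'>\vartheta_0)\big].$$
The total variation distance between $N$ and $N+\mathbf e$ is $1-e^{-(d-1)/(128d)}\le1/128$. The rejection cost is therefore at least
$$8\lambda\big[\mathbb P(\theta_i>\vartheta_1)+\mathbb P(\theta_i>\vartheta_0)\big]-\lambda/8.\tag{5}$$

*Gains.* No agent gains more than $q$. On $G$, (2)–(4) allow a positive gain in only three cases.

- An edge agent has $t>T$. This has $p_0$-probability at most $e^{-T}\le1/256$.
- An improver has $1<t<1+18u$. This has $p_1$-probability at most $18u/\kappa\le72\varepsilon\le1/256$.
- An improver has $t\le1$, and $\theta_i>\vartheta_{\sigma_i}$.

The first two cases contribute at most $(q/2)/128\le\lambda/4$. The total gain is thus at most
$$16\lambda\,\mathbb P(\theta_i>\vartheta_{\sigma_i})+\lambda/4+o(1).\tag{6}$$
Subtracting (6) from (5) gives $8\lambda(1-2\sigma_i)\pi_i(f)-3\lambda/8-o(1)$. Average over $i$. ∎

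For large $M$, the two lemmas show that the excess error of every admissible $f$ is at least $Z_\sigma(f)-\lambda/2$, where
$$Z_\sigma(f)=\frac\lambda r\sum_i\big[5\sigma_i+8(1-2\sigma_i)\pi_i(f)\big]\le8\lambda.\tag{7}$$

### B.3 Information bound

We use Assouad's method (Tsybakov, 2009). Let $\sigma$ and $\sigma'$ differ only in coordinate $i$.

For an agent outside group $i$, the two indices differ by at most $8u\|N\|_1/M$. Since $g$ is Lipschitz and independent of $M$, these agents contribute $o(1)$ to $\mathbb E(\eta_\sigma-\eta_{\sigma'})^2$.

Inside group $i$ and on $G$, the laws differ only when $t-(1-s)T\in[1+8u,1+18u]$. Each type has density at most $1/\kappa$ on its interval. Hence
$$\mathbb E(\eta_\sigma-\eta_{\sigma'})^2\le\frac{10q^2u}{\kappa r}+o(1).$$
For $b\in[3/4,7/8]$,
$$\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b))\le\frac{(a-b)^2}{b(1-b)}\le10(a-b)^2.\tag{8}$$
Fix $M$ large enough that the bound preceding (7) holds and the divergence of one labeled sample is at most
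$$\frac{101q^2u}{\kappa r}=O\Big(\frac{\varepsilon^3}{C^2d}\Big).$$
If $c_0$ is small enough, Pinsker's inequality shows that the two $n$-sample laws are within $1/8$ in total variation.

Draw $\sigma$ uniformly, and let $\widehat f$ be the learner's output. Pairing hypotheses across coordinate $i$ and using $\pi_i\in[0,1]$ gives $\mathbb E[(1-2\sigma_i)\pi_i(\widehat f)]\ge-1/16$. By (7),
$$\mathbb EZ_\sigma(\widehat f)\ge\lambda\big(\tfrac52-\tfrac12\big)=2\lambda.$$
Since $Z_\sigma\le8\lambda$, it follows that $\mathbb P(Z_\sigma(\widehat f)>\lambda)\ge1/7$. On that event the excess error exceeds $\lambda/2=\varepsilon$. Some fixed $\sigma$ therefore has failure probability at least $1/7$. ∎

## C Proofs from Section 5

Write $P_n$ for the empirical average.

**Lemma C.1 (Counting).** *On any $2n$ points, the maps $x\mapsto(a_f(x),z_{f,h}(x))$ with $(f,h)\in\mathcal F\times\mathcal G_n$ have at most $N_0$ distinct restrictions. So do the indicators of sets in $\mathcal H$.*

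*Proof.* We use the standard fact that $k$ affine inequalities in $D$ variables have at most $\sum_{i\le D}\binom ki\le(k+1)^D$ truth patterns (see Anthony and Bartlett, 1999).

Fix $h$ and $j_f=j$, and normalize $w_j=1$. The gap is then affine in the remaining $d$ parameters. The pair $(a_f(x),z_{f,h}(x))$ is determined by the inequalities $m_f(x)\le1$ and $m_f(x)\ge ih$ for $i\in[n]$. On $2n$ points these are at most $4n^2$ inequalities.

Summing over $j$ and $h$ gives at most $d(n+1)(4n^2+1)^d\le N_0$ restrictions. For $\mathcal H$, the bound is $(2n+1)^{d+1}\le N_0$. ∎

**Lemma C.2 (Deviation).** *Let $\Phi$ be a class of functions with at most $N_0$ restrictions to any $2n$ points. Suppose $|\phi|\le F$ for all $\phi\in\Phi$, with $F$ bounded, and put $v=\mathbb EF^2+3\|F\|_\infty^2\Lambda/n$. With probability at least $1-\delta/4$,*
$$P_nF^2\le2v\qquad\text{and}\qquad\sup_\phi|P_n\phi-\mathbb E\phi|\le8\sqrt{v\Lambda/n}.$$
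*If $F\equiv1$, one may take $v=1$.*

*Proof.* The case $F\equiv0$ is trivial. Otherwise, the multiplicative Chernoff bound gives
$$\mathbb P(P_nF^2>2v)\le\exp\big(-nv/(3\|F\|_\infty^2)\big)\le e^{-\Lambda}.$$
For $F\equiv1$ and $v=1$, this probability is zero.

Put $t=8\sqrt{v\Lambda/n}$. By Chebyshev's inequality, each fixed $\phi$ satisfies $|P_n\phi-\mathbb E\phi|\le t/2$ with probability at least $1/2$. Under this condition, symmetrization (Pollard, 1984, Section II.3) gives
$$\mathbb P\big(\sup_\phi|P_n\phi-\mathbb E\phi|>t\big)\le2\,\mathbb P\Big(\sup_\phi\Big|\sum_i\epsilon_i(\phi(x_i)-\phi(x_i'))\Big|>\frac{nt}2\Big),$$
where $(x_i')$ is an independent sample and the $\epsilon_i$ are independent uniform signs.

Except with probability $2e^{-\Lambda}$, every $\phi$ satisfies $\sum_i(\phi(x_i)-\phi(x_i'))^2\le8nv$. Given such samples, Hoeffding's inequality bounds the probability for each restriction by $2e^{-nt^2/(64v)}=2e^{-\Lambda}$. The total failure probability is at most $(5+4N_0)e^{-\Lambda}\le\delta/4$. ∎

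*Proof of Theorem 5.1.* We use four events, each failing with probability at most $\delta/4$.

*Validity of the certificate.* By Lemmas C.1 and C.2,
$$|P_n\ell_{f',h'}-\mathrm{err}_{h'}(f')|\le8\sqrt{\Lambda/n}\quad\text{for all }(f',h').\tag{9}$$
Given the features, there are at most $N_0$ weight vectors $\gamma^{f',h'}$, and none depends on the labels. By Hoeffding's inequality, except with probability $2N_0e^{-2\Lambda}\le\delta/4$, all of them satisfy
$$\Big|\sum_i\gamma_i(y_i-\eta(x_i))\Big|\le\sqrt\Lambda\,\|\gamma\|_2.\tag{10}$$

By Assumption 1, the sets $H_a=\{\eta\ge a\}$ belong to $\mathcal H$, and $\eta=\int_0^1\mathbf 1_{H_a}\,da$. Therefore
$$\sum_i\gamma_i\eta(x_i)-\int\eta\,d\widehat\nu_{f',h'}=\int_0^1\Big(\sum_i\gamma_i\mathbf 1_{H_a}(x_i)-\widehat\nu_{f',h'}(H_a)\Big)da.$$
Also $P_n\ell_{f',h'}=P_na_{f'}+\int\eta\,d\widehat\nu_{f',h'}$. Together with (10), these identities give
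$$\Big|P_na_{f'}+\sum_i\gamma_i^{f',h'}y_i-P_n\ell_{f',h'}\Big|\le\rho_{f',h'}.$$
By (9), every pair $(f',h')$ then satisfies
$$\mathrm{err}_{h'}(f')\le U(f',h')\le\mathrm{err}_{h'}(f')+2\rho_{f',h'}+16\sqrt{\Lambda/n}.\tag{11}$$
Lemma 3.1 now yields $\mathrm{err}_{\rm Imp}(\widehat f)\le\widehat U$.

*Size of the certificate.* Take the fixed $f,h,\omega$, and let $v=\mathbb E\omega^2+3\|\omega\|_\infty^2\Lambda/n$. Apply Lemma C.2 to the two classes
$$\{(1-2a_f)\,\mathbf 1_H\circ z_{f,h}:H\in\mathcal H\}\qquad\text{and}\qquad\{\omega\mathbf 1_H:H\in\mathcal H\},$$
with envelopes $1$ and $|\omega|$. On the resulting events, the candidate $\gamma_i=\omega(x_i)/n$ shows that
$$\rho_{f,h}\le8\sqrt{\Lambda/n}+\|\nu_{f,h}-\omega\mathcal D\|+(8+\sqrt2)\sqrt{v\Lambda/n}.$$
Substituting into (11),
$$\widehat U\le U(f,h)\le\mathrm{err}_h(f)+2\|\nu_{f,h}-\omega\mathcal D\|+32\sqrt{\Lambda/n}+19\sqrt{v\Lambda/n}.$$
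To finish, use $\sqrt{v\Lambda/n}\le\sqrt{\mathbb E\omega^2\Lambda/n}+\sqrt3\|\omega\|_\infty\Lambda/n$ and $32+19a\le40\sqrt{1+a^2}$. ∎

*Proof of Corollary 5.2.* (a) Choose $f\in\mathcal F$ with excess error at most $\varepsilon/4$. Set $1/h=\lceil4C/\varepsilon\rceil$, so that $1/h\le5C/\varepsilon\le n$. Apply Theorem 5.1 to $f^{+h}$, with the function $\omega$ that Lemma 3.1 provides for it. The excess error of $\widehat f$ is at most
$$\frac\varepsilon4+Ch+\frac{3\zeta}h+40\Big(\sqrt{\frac{3C\Lambda}{hn}}+\frac{2C\Lambda}{hn}\Big).$$
The second and third terms are each at most $\varepsilon/4$. So is the last once $n$ exceeds a large constant times $C^2\Lambda/\varepsilon^3$. Since $\Lambda=O(d\ln(4n)+\ln(1/\delta))$, the stated sample size suffices.

(b) We may assume $\Lambda\le n$. Take $f=(f^\star)^{+1}$, $h=2$ and $\omega=1-2a_f$. Then $a_f=f^\star$ and $z_{f,2}(x)=x$. Hence $\nu_{f,2}=\omega\mathcal D$ and $\mathrm{err}_2(f)=\mathbb E\min\{\eta,1-\eta\}$, and Theorem 5.1 gives the first inequality.

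Under $f^\star$, movers land where $\eta=1/2$ and incur loss $1/2$. All other agents incur loss $\min\{\eta,1-\eta\}$. This gives the second inequality. ∎

## D Proofs from Section 6

We may take $w^\star=1$. The error of threshold $\theta$ is
$$R_g(\theta)=\int_{-\infty}^{\theta-1}gp+\mu(\theta)(1-g(\theta))+\int_\theta^\infty(1-g)p.$$
Wherever $g$ is differentiable,
$$R_g'(\theta)=p(\theta-1)\big(g(\theta-1)+g(\theta)-1\big)-\mu(\theta)g'(\theta).\tag{12}$$

### D.1 Lower bound in Theorem 6.1

Fix $\theta_0$, and write $p_-=p(\theta_0-1)$, $p_+=p(\theta_0)$ and $\mu_0=\mu(\theta_0)$. Put $h=16\varepsilon/p_-$. Constants in $O(\cdot)$ may depend on $p$ and $\theta_0$.

*A link with flat error.* On a short interval $J$ with left endpoint $\theta_0$, define
$$g_0(\theta)=\frac14+\frac12\exp\Big(\int_{\theta_0}^\theta\frac{p(v-1)}{\mu(v)}\,dv\Big).$$
Choose $J$ independently of $\varepsilon$, with $|J|<1$, so that on $J$
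$$g_0\le\tfrac78,\qquad p\le2p_+,\qquad\mu\ge\tfrac{\mu_0}2,\qquad g_0'\ge a_0:=\frac{p_-}{4\mu_0}.$$
Extend $g_0$ as follows. It is constant to the right of $J$, equals $3/4$ on $[\theta_0-1,\theta_0]$, vanishes below $\theta_0-1-h^2$, and is linear on the remaining interval.

By (12), $R_{g_0}$ is constant on $J$ and non-decreasing to its right. Now compare a threshold $\theta<\theta_0$ with $\theta_0$. Agents above $\theta_0-1$ are accepted by both and end no higher under $\theta$. Agents below $\theta_0-1-h^2$ have zero loss under $\theta_0$. The rest have mass $O(h^2)$. Hence
$$R_{g_0}(\theta)\ge R_{g_0}(\theta_0)-O(h^2)\quad\text{for all }\theta.$$

*Perturbations.* Place $m=\lfloor|J|/(2h)\rfloor$ disjoint intervals $J_k=(t_k-h,t_k+h)$ in $J$. Let
$$g_k=g_0+\phi_k,\qquad\phi_k(t)=a_0(h-|t-t_k|)_+.$$
Since $g_0'\ge a_0$ on $J$, each $g_k$ satisfies Assumption 1. Uniformly in $\theta$ and $k$,
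$$R_{g_k}(\theta)=R_{g_0}(\theta)-\mu(\theta)\phi_k(\theta)+O(h^2).$$
At $t_k$, the subtracted term is at least $\mu_0a_0h/2=2\varepsilon$. So for small $\varepsilon$, every threshold outside $J_k$ has excess error greater than $\varepsilon$ under $g_k$. A successful learner therefore identifies $k$ with probability at least $7/8$.

*Information.* By (8), the divergence of one sample under $g_k$ from one under $g_0$ is at most
$$D:=10(a_0h)^2\cdot2h\cdot2p_+=10240\,\frac{\varepsilon^3p_+}{p_-\mu_0^2}.$$
Fano's inequality requires $nD\ge\frac78\ln m-\ln2$, and $\ln m=(1+o(1))\ln(1/\varepsilon)$. Let $\varepsilon\to0$, then take the supremum over $\theta_0$. ∎

**Remark D.1.** In these instances the optimal threshold lies strictly above $b^\star+1$. This persists if $g_k$ is mixed with a sufficiently small multiple of the logistic link, which makes it strictly increasing. So the inequality $\theta_{\rm Imp}\le\theta_s$ in Lemma C.1 of Shrivastava et al. (2026) does not hold in general. We do not use that lemma.

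### D.2 Upper bound in Theorem 6.1

All estimates below are uniform in $g$. In both cases $p$ is bounded and $0<K(p)<\infty$. For log-Lipschitz densities this is immediate, and for Gaussians it follows from (13) below.

Let $q_-$ and $q_+$ be the $\varepsilon/8$ and $1-\varepsilon/8$ quantiles of $\mathcal D$. Projecting a threshold onto $[q_-,q_++1]$ changes the loss only on a set of mass $\varepsilon/8$. Some $\theta$ in that interval therefore has excess error at most $\varepsilon/4$. Let $f$ be its classifier.

On $[q_--2,q_++3]$, the function $\ln p$ is Lipschitz with constant $O(\sqrt{\ln(1/\varepsilon)})$. In particular, $\mu(\theta)/p(\theta)\le\varepsilon^{-o(1)}$. Set
$$\frac1h=k=\Big\lceil\max\Big\{\frac{8p(\theta-1)}\varepsilon,\ \varepsilon^{-1/2}\Big\}\Big\rceil.$$
For small $\varepsilon$, the density varies by a factor of at most $2$ on each subinterval of length $h$. Lemma 3.1 then gives
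$$\mathrm{err}_h(f^{+h})\le\mathrm{err}_{\rm Imp}(f)+2hp(\theta-1)\le\mathrm{err}_{\rm Imp}(f)+\varepsilon/4.$$

Under $f^{+h}$, agents with a nonzero rounded move land in $(\theta,\theta+h]$. Their density at $z$ is at most $\sum_{i=1}^kp(z-ih)\le2\mu(\theta)/h$. Thus $\nu_{f^{+h},h}=\omega\mathcal D$ with
$$|\omega|\le1+\frac{4\mu(\theta)}{hp(\theta)}\mathbf 1_{(\theta,\theta+h]}.$$
It follows that $\|\omega\|_\infty\le\varepsilon^{-1-o(1)}$ and
$$\mathbb E\omega^2\le2+\frac{64\mu(\theta)^2}{hp(\theta)}\le\frac{512K(p)}\varepsilon+\varepsilon^{-1/2-o(1)}.$$

Take $\delta=1/8$ and $n=\lceil c_3K(p)\varepsilon^{-3}\ln(1/\varepsilon)\rceil$. For small $\varepsilon$ we have $k\le n$ and $\Lambda=(9+o(1))\ln(1/\varepsilon)$. If $c_3$ is a sufficiently large absolute constant, the last term in Theorem 5.1 is at most $\varepsilon/2$. The excess error of $\widehat f$ is then at most $\varepsilon$. ∎

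### D.3 Gaussian populations

*Proof of Corollary 6.2.* Let $Z$ be standard normal, and let $a$ be the standardized value of $\theta-1$. For every $\Delta>0$,
$$K(p)=\sup_a\ e^{a\Delta+\Delta^2/2}\,\mathbb P(a\le Z\le a+\Delta)^2<\infty.\tag{13}$$

Now let $\Delta\ge1$. For $a\le0$, the expression is at most $e^{\Delta^2/2}=O(\Delta^{-2}e^{3\Delta^2/4})$. For $a\ge0$, the probability is within absolute constants of $e^{-a^2/2}/(1+a)$. The expression is therefore of order
$$e^{3\Delta^2/4}\,\frac{e^{-(a-\Delta/2)^2}}{(1+a)^2}.$$
Its supremum is of order $\Delta^{-2}e^{3\Delta^2/4}$, and $a=\Delta/2$ attains this order. Theorem 6.1 completes the proof. ∎
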